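# Is Cliff the Worst Case for the Metropolis Algorithm? Tight Bounds for Bounded Perturbations of OneMax

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr, El Ghazi El Houssaini, Rajabi, and Witt (GECCO 2023) chose Cliff as a benchmark that should favor the Metropolis algorithm (MA), and found the MA to be slow on it. We show that Cliff is in fact a worst case. Consider all functions whose unique optimum is the all-ones string and whose deviation from OneMax varies by at most $d+1$. At every temperature of at least $1/\ln n$, none of them is harder for the MA, up to a constant factor, than a cliff of depth $d$ at constant distance from the optimum.

For constant $d\ge1$, the best temperature gives a worst case of $\Theta(n^{d+2})$. With one-bit flips, no acceptance probability that is a non-decreasing function of the fitness difference has a worst case of smaller order. If such a rule beats the optimally tuned MA on Cliff by any constant factor, it needs super-polynomial time on some bounded perturbation of OneMax. For the usual global mutation operators, we prove a weaker trade-off of this type, with the (1+1) EA in place of the MA.

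## 1 Introduction

Accepting inferior solutions is one of the oldest ways to free a hillclimber from a local optimum. The Metropolis algorithm (MA) accepts a fitness loss of $\delta$ with probability $\alpha^{-\delta}$. Doerr, El Ghazi El Houssaini, Rajabi, and Witt [6] tested this mechanism on $\mathrm{Cliff}_{d,m}$, where a single loss of $d$ opens the way to the optimum. For constant $d\ge1$ and $m$, the best temperature yields a runtime of order $n^{d+2}$, whereas the elitist (1+1) EA needs $O(n^{\lfloor d\rfloor+2})$ iterations.

This suggests two ways to go further. If Cliff is a friendly problem, other obstacles of the same height should give stronger lower bounds. And since the exponent comes from the exponential decay of the acceptance probability, a more generous rule should be a better algorithm. We show that there is little room in either direction.

We regard $\mathrm{Cliff}_{d,m}$ as a member of the class $\mathcal F_d$ of functions that arise from OneMax by a perturbation with values in an interval of length $d+1$, keeping the unique optimum. The perturbation need not have any symmetry. Our results are as follows.

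- **There is no harder function.** For $1\le\alpha\le n$, the MA optimizes every $f\in\mathcal F_d$ in expected time $O(\alpha^{d+2}(1+1/\alpha)^n)$. Cliff attains this bound when $m$ is constant or $m\le n/(\alpha+1)$ (Theorem 4.1).
- **There is no better rule.** For constant $d\ge1$ and one-bit flips, every non-decreasing acceptance rule needs time $\Omega(n^{d+2})$ on some $f\in\mathcal F_d$. The MA with $\alpha=n$ matches this bound (Theorem 4.4).
- **Beating the MA on Cliff has a high price.** In the same setting, gaining a factor of $n^\varepsilon$ for constant $m$ costs time $2^{\Omega(n^{\varepsilon/d})}$ on a rounded version of OneMax. Even gaining one percent costs super-polynomial time on some bounded perturbation of OneMax (Theorem 4.5).

Finally, we consider global mutation, as proposed in [6]. For constant $d\ge1$ and $m$, and under two mild assumptions, a polynomial gain over the bound $n^{\lfloor d\rfloor+2}$ again costs time $2^{n^{\Omega(1)}}$ on a rounded OneMax function (Theorem 4.7).

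## 2 Previous Works

Jansen and Wegener [14] showed that the MA is polynomial on OneMax exactly when $\alpha=\Omega(n/\log n)$. Lissovoi, Oliveto, and Warwicker [16] gave the first lower bound for the MA on Cliff. The work closest to ours is [6], which introduced the two-parameter Cliff class. For $m+1\le n/(\alpha+1)$, $d\ge1$, and $\alpha=\omega(\sqrt n)$, it gives an upper bound of order $\alpha^{d+2}e^{n/\alpha}$ and a lower bound that is smaller by a factor of order $\sqrt{n/\alpha}$. Theorem 4.1 closes this gap and extends the upper bound to all of $\mathcal F_d$.

Other acceptance mechanisms have mostly been analyzed one at a time. The move acceptance hyper-heuristic optimizes the classic Cliff functions in time $O(n^3)$ [16], but is slower than simple EAs on Jump [5]. Variants with global mutation and with memory were studied in [7] and [3]. Schuur [19] classified acceptance criteria under the assumption of detailed balance, which we do not make. Franz, Hoffmann, and Salamon [9] showed that threshold accepting is optimal when the schedule may be tailored to the landscape. In our setting, one rule has to serve a whole class of functions.

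Random perturbations of OneMax were analyzed in [10, 15], and plateaus around the optimum in [1]. It is well known that reversible chains tolerate bounded perturbations of the energy [12], a fact also used in approximately convex optimization [2]. This principle explains why a factor of $\alpha^{d+1}$ should be expected in Theorem 4.1. Applied directly, however, it also multiplies the $n\log n$ climbing time by this factor, which is too much at the best temperature. We instead study level sets of the Green's function, an idea from the theory of elliptic equations [17], and combine this with the Kruskal–Katona theorem. The construction in Lemma 4.6 borrows the ratchet principle of Brownian motors [18].

## 3 Preliminaries

### 3.1 The Metropolis Algorithm and Other Acceptance Rules

An *acceptance rule* is a non-decreasing function $a\colon\mathbb R\to[0,1]$, which may depend on $n$. The associated algorithm maximizes $f\colon\{0,1\}^n\to\mathbb R$, starting with a uniformly random $x$. In each iteration, it creates $x'$ by flipping a uniformly chosen bit of $x$, and moves to $x'$ with probability $a(f(x')-f(x))$. We write $T(a,f)$ for the expected number of iterations until the optimum is sampled.

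The rule $\mathrm{MA}_\alpha(\Delta)=\min\{1,\alpha^\Delta\}$ gives the MA with temperature $1/\ln\alpha$. Other examples are Barker's rule, threshold accepting with a fixed threshold, and the move acceptance hyper-heuristic, which has $a(\Delta)=1$ for $\Delta>0$ and $a(\Delta)=p$ otherwise.

Whenever $a(-|\Delta|)>0$, we define
$$\varphi(\Delta)=\ln\frac{a(\Delta)}{a(-\Delta)} .$$
This function is odd and non-decreasing. For the MA, $\varphi(\Delta)=\Delta\ln\alpha$.

### 3.2 Cliffs, Staircases, and Bounded Perturbations

The *level* $z(x)$ is the number of zeros of $x$, and $L_i$ is the set of points of level $i$. Thus $\mathrm{OneMax}(x)=n-z(x)$. An *upper neighbor* of $x$ arises by flipping one zero of $x$.

For $d\ge0$, let $\mathcal F_d$ be the set of all $f$ with unique maximum $1^n$ such that $f-\mathrm{OneMax}$ takes its values in an interval of length $d+1$. Let
$$W_d(a)=\sup_{f\in\mathcal F_d}T(a,f).$$

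For $d>0$ and an integer $m$ with $d+1<m<n$, the function $\mathrm{Cliff}_{d,m}\in\mathcal F_d$ equals $n-z(x)$ if $z(x)\ge m$, and $n-z(x)-d-1$ otherwise. For $s\ge1$, rounding OneMax gives
$$\mathrm{Stair}_s(x)=n-s\lceil z(x)/s\rceil .$$
This function lies in $\mathcal F_{s-1}$, and flipping a zero increases it by $0$ or $s$.

Suppose that $f$ depends only on the level, and let $\Delta_j=f(L_{j-1})-f(L_j)$. Assume that all $\varphi(\Delta_j)$ are defined. Put $a_j=a(\Delta_j)$ for $j\ge2$ and $a_1=1$, since sampling the optimum ends the run. The level moves from $j$ to $j-1$ with probability $ja_j/n$, and from $j-1\ge1$ to $j$ with probability $(n-j+1)a(-\Delta_j)/n$. By the standard formula for birth-and-death chains [8], the expected time from level $i$ to level $i-1$ is
$$E_i=\frac{n}{i\,a_i}\sum_{k=i}^n\frac{\binom nk}{\binom ni}\exp\Bigl(-\sum_{j=i+1}^k\varphi(\Delta_j)\Bigr).\tag{1}$$
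Moreover, $T(a,f)=\sum_{i\ge1}\Pr[\mathrm{Bin}(n,\frac12)\ge i]\,E_i$.

We also use the additive drift theorem [11] in the following form. If a bounded potential starts at $0$ and increases by at most $\eta$ per iteration in conditional expectation, then the expected time to reach a value of at least $v$ is at least $v/\eta$.

## 4 Mathematical Runtime Analysis

### 4.1 Cliff Is a Worst Case

Our first result holds uniformly in the depth $d$, which may grow with $n$.

**Theorem 4.1.** *There is an absolute constant $C$ such that for all $n\ge8$, $d\ge0$, $1\le\alpha\le n$, and $f\in\mathcal F_d$,*
$$T(\mathrm{MA}_\alpha,f)\le C\,\alpha^{d+2}(1+1/\alpha)^n .$$
*This bound holds for every initial solution. Conversely,*
$$T(\mathrm{MA}_\alpha,\mathrm{Cliff}_{d,m})\ge(1-2^{-n})\Pr\bigl[\mathrm{Bin}(n,\tfrac1{\alpha+1})\ge m\bigr]\,\alpha^{d+2}(1+1/\alpha)^n .$$

The probability in the lower bound is $\Omega(1)$ if $m$ is constant or $m\le n/(\alpha+1)$. In these cases, the two bounds match. A perturbation can place obstacles on all $n$ levels, but together they cost only a constant factor more than a single cliff.

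In this subsection, let
$$\lambda=n/\alpha\ge1,\qquad w_0(x)=\alpha^{-z(x)},\qquad p_i=\tbinom ni\alpha^{-i},\qquad Z=\sum_ip_i=(1+1/\alpha)^n.$$
Sums over $(x,y)$ range over all pairs in which $y$ is an upper neighbor of $x$. For $u\colon\{0,1\}^n\to\mathbb R$, define
$$\mathcal E(u)=\frac1n\sum_{(x,y)}w_0(x)(u(x)-u(y))^2,\qquad \bar u=\frac1Z\sum_xw_0(x)u(x).$$

**Lemma 4.2.** *If $u(1^n)=0$, then*
$$\bar u^2\le2\alpha\,\mathcal E(u)\qquad\text{and}\qquad\sum_xz(x)w_0(x)(u(x)-\bar u)^2\le4\lambda n\,\mathcal E(u).$$

*Proof.* Let $\chi_j(x)=\alpha^{-1/2}$ if $x_j=1$, and $\chi_j(x)=-\alpha^{1/2}$ otherwise. The products $\chi_S=\prod_{j\in S}\chi_j$ form an orthonormal basis for the product distribution $w_0/Z$. Writing $u=\sum_S\hat u_S\chi_S$, we have $\bar u=\hat u_\emptyset$ and
$$\mathcal E(u)=\frac Zn\Bigl(1+\frac1\alpha\Bigr)\sum_S|S|\,\hat u_S^2 .\tag{2}$$

Since $u(1^n)=0$, we have $\bar u=-\sum_{S\ne\emptyset}\hat u_S\alpha^{-|S|/2}$. The Cauchy–Schwarz inequality gives $\bar u^2\le(\sum_S|S|\hat u_S^2)\sum_{k\ge1}p_k/k$. The first claim now follows from (2) and
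$$\sum_{k\ge1}\frac{p_k}k\le2\sum_{k\ge0}\frac{p_k}{k+1}\le\frac{2\alpha(1+1/\alpha)Z}{n+1}.$$

Equation (2) also gives $\sum_yw_0(y)(u(y)-\bar u)^2\le n\mathcal E(u)$. The sum in the second claim equals $\sum_{(x,y)}w_0(x)(u(x)-\bar u)^2$. We use
$$(u(x)-\bar u)^2\le2(u(x)-u(y))^2+2(u(y)-\bar u)^2$$
and $w_0(x)=w_0(y)/\alpha$. Each $y$ occurs in at most $n$ pairs, so the sum is at most $2n\mathcal E(u)+2\lambda n\mathcal E(u)$. ∎

We need the following form of the Kruskal–Katona theorem.

**Lemma 4.3** (Bollobás and Thomason [4]). *Let $1\le i<n$, $A\subseteq L_{i+1}$, and $B\subseteq L_i$. If $B$ contains all upper neighbors of points of $A$, then $|A|/|L_{i+1}|\le(|B|/|L_i|)^{1+1/i}$.*

The upper bound rests on a case distinction for frequently visited points. If such a point has enough rarely visited upper neighbors, the process escapes from it at a good rate. Lemma 4.3 helps to show that the remaining points are few.

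*Proof of Theorem 4.1.* On Cliff, we have $\sum_{j=2}^k\Delta_j=k-d-2$ for $k\ge m$. Hence (1) gives $E_1\ge\alpha^{d+2}\sum_{k\ge m}p_k$, which proves the lower bound.

*Step 1: The Green's function.* After adding a constant, we may write $f=g-z$ with $0\le g\le d+1$. Let $w=\alpha^f$. The MA is reversible with respect to $w$, with conductances $c(x,y)=\min\{w(x),w(y)\}/n$ between neighbors. If $y$ is an upper neighbor of $x$, then
$$w(x)\le\alpha^{d+1}w_0(x),\qquad c(x,y)\ge\frac{w_0(x)}n,\qquad c(x,y)\ge\frac{\alpha^{-d}w(x)}n.\tag{3}$$

Fix an initial point $x_0\ne1^n$. Define $v$ so that $w(x)v(x)$ is the expected number of iterations spent in $x$ before the optimum is found. Then $v\ge0$ and $v(1^n)=0$. With $A_s=\{x:v(x)>s\}$, the expected runtime is
$$\sum_xw(x)v(x)=\int_0^\infty w(A_s)\,ds.$$

Counting entries to and exits from a point $x\ne1^n$ gives $\sum_{x'}c(x,x')(v(x)-v(x'))=\mathbf 1[x=x_0]$, where $x'$ ranges over all neighbors of $x$. Multiplying by $u(x)$ and summing, we obtain
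$$\sum_{(x,y)}c(x,y)(v(x)-v(y))(u(x)-u(y))=u(x_0)\quad\text{whenever }u(1^n)=0.\tag{4}$$

For $u_s=\min\{v,s\}$, this yields
$$\mathcal E(u_s)\le\sum_{(x,y)}c(x,y)(u_s(x)-u_s(y))^2\le s.\tag{5}$$

Next, fix a pair $(x,y)$ and let $u$ be the indicator of $\{v>v(y)\}$. All terms in (4) are non-negative, so $v(x)-v(y)\le1/c(x,y)\le n\alpha^{z(x)}$. Summing along a shortest path to $1^n$ gives $v(x)\le n^{z(x)+2}$. Hence $A_s=\emptyset$ for $s\ge n^{n+2}$, and every point of $A_s$ has level at least
$$r(s)=\max\{1,\log_ns-2\}.$$

The range $s\le32\alpha$ contributes at most $32\alpha^{d+2}Z$ to the integral. From now on, let $s>32\alpha$, let $B=\{x:v(x)>s/2\}$, and let $\delta_i=|B\cap L_i|/|L_i|$. By Lemma 4.2 and (5), we have $\bar u_s\le\sqrt{2\alpha s}\le s/4$. Thus $u_s-\bar u_s\ge s/4$ on $B$, and the second claim of the lemma gives
$$\sum_i i\,p_i\,\delta_i\le64\lambda n/s.\tag{6}$$

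*Step 2: Exposed points.* Let $K=\ln n\ge2$. Call $x\in A_s$ *exposed* if at least $z(x)/K$ of its upper neighbors lie outside $B$. By (3), each such neighbor contributes at least $\alpha^{-d}w(x)s^2/(4n)$ to the middle sum in (5). So the total $w$-weight of the exposed points is at most $4Kn\alpha^d/(s\,r(s))$. Since
$$\int_1^{n^{n+2}}\frac{ds}{s\,r(s)}=(3+\ln n)\ln n,$$
the exposed points contribute $O(n\alpha^d\log^3n)$ to the runtime.

*Step 3: The remaining points.* Points of $A_s\cap L_1$ are exposed, because $1^n\notin B$. For $i\ge1$, let $\varepsilon_i$ be the fraction of $L_{i+1}$ that lies in $A_s$ and is not exposed.

Let first $i+1>K$. A non-exposed point has at least half of its upper neighbors in $B$, so double counting gives $\varepsilon_i\le2\delta_i$. Also, $\varepsilon_i=0$ unless $i+1\ge r(s)$. Therefore
$$\frac{\varepsilon_i}{i(i+1)}\le\frac{4\delta_i}{\max\{K,r(s)\}^2}.$$

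Let now $i+1\le K$. Then a non-exposed point has all its upper neighbors in $B$, so $\varepsilon_i\le\delta_i^{1+1/i}$ by Lemma 4.3. Write $s=64ne^t$. From (6) and $p_i\ge(\lambda/i)^i\ge\lambda i^{-i}$, we get $\delta_i\le i^ie^{-t}$. As $\delta_i\le1$, this implies $\delta_i^{1/i}\le\delta_i^{1/(2i)}\le\sqrt i\,e^{-t/(2i)}$. Consequently,
$$\frac{\varepsilon_i}{i(i+1)}\le\delta_i\min\{1,i^{-3/2}e^{-t/(2i)}\}\le\delta_i\,h(t),$$
where $h(t)=1$ for $t\le1$ and $h(t)=2t^{-3/2}$ for $t>1$.

By (3), (6), and $p_{i+1}\le\lambda p_i/(i+1)$, the non-exposed points have total weight at most
$$\alpha^{d+1}\sum_ip_{i+1}\varepsilon_i\le n\alpha^d\sum_i i\,p_i\frac{\varepsilon_i}{i(i+1)}\le\frac{64\lambda n^2\alpha^d}{s}\Bigl(\frac4{\max\{K,r(s)\}^2}+h(t)\Bigr).$$
To integrate this bound, note that
$$\int_1^\infty\frac{ds}{s\max\{K,r(s)\}^2}=\Bigl(\frac{K+2}{K^2}+\frac1K\Bigr)\ln n\le3,\qquad\int_{-\ln(2\lambda)}^\infty h(t)\,dt=\ln(2\lambda)+5 .$$

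Hence Steps 2 and 3 together contribute $O(\lambda^2n^2\alpha^d)=O(\lambda^4\alpha^{d+2})$. Since $Z\ge2^\lambda$, this is $O(\alpha^{d+2}Z)$. ∎

### 4.2 No Acceptance Rule Has a Better Worst Case

Theorem 4.1 gives $W_d(\mathrm{MA}_n)=O(n^{d+2})$. We now show that this is optimal, even among rules tailored to $d$.

**Theorem 4.4.** *Let $d\ge1$ be constant.*

1. *Every acceptance rule $a$ satisfies $W_d(a)=\Omega(n^{d+2})$, with a constant depending only on $d$.*
2. *Suppose that one-bit flips are accepted by an arbitrary randomized procedure that sees only the fitness values sampled so far and its own earlier decisions. Then the expected runtime on some $f\in\mathcal F_d$ is $\Omega(n^{\lfloor d\rfloor+1})$.*

The second part covers cooling schedules, reheating, and self-adjusting temperatures. These can improve the worst case by at most a factor of $O(n^{1+d-\lfloor d\rfloor})$.

For integer $d$, a plateau suffices to prove the first part. For other $d$, we choose the hard function depending on the rule.

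*Proof.* Part 1. If $a(-d)=0$, the expected runtime on Cliff is infinite. Otherwise, $\psi(\Delta)=\varphi(\Delta)-\Delta\ln n$ is odd and bounded on $[-d,d]$.

Consider a sequence of $N$ numbers $\Delta\in[-d,d]$. Start with $g=d+1$ and, for each number in turn, replace $g$ by $g+\Delta-1$. Call the sequence *admissible* if $g$ stays in $[0,d+1]$ and ends at $0$. In this case, $\sum\Delta=N-d-1$.

An admissible sequence defines a function $f=\mathrm{OneMax}+g$ as follows. With $i=\lfloor d\rfloor+2$, let $g=d+1$ on the levels at least $i+N$, let $g$ take its successive values on the levels $i+N-1,\dots,i$, and let $g=0$ on the levels less than $i$. Since $i>d+1$, we have $f\in\mathcal F_d$. If $N$ is bounded in terms of $d$, then the term $k=i+N$ of (1) gives
$$T(a,f)=\Omega\bigl(n^{N+1}e^{-\sum\varphi(\Delta)}\bigr)=\Omega\bigl(n^{d+2}e^{-\sum\psi(\Delta)}\bigr).$$
It remains to find such a sequence with $\sum\psi(\Delta)\le0$.

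If $d$ is an integer, take $d+1$ zeros. If $\psi(d)\ge0$, take the single number $-d$. In the remaining case, $d>1$ and $\psi(d)<0$. Let $S=\sup_{|t|\le1}\psi(t)\ge0$. As $\psi$ is odd, there is a $t\in[-1,1]$ with $\psi(t)\le-S/2$. We use, in this order,

- $t$ once;
- $d$ as long as $g<2$;
- $t$ once more;
- $0$ as long as $g>2$;
- the number $1-g\in[-1,1]$.

This sequence is admissible, its length is bounded in terms of $d$, and $\sum\psi(\Delta)\le2\psi(t)+S\le0$.

Part 2. Let $k=\lfloor d\rfloor+2$. Put $f(1^n)=n$ and $f(x)=n-\max\{z(x),k\}$ otherwise. Then $f\in\mathcal F_d$. We give level $i\ge1$ the potential $V(i)=\sum_{j=i+1}^k\binom{n-1}{j-1}^{-1}$, which is zero for $i\ge k$.

On the levels $2\le i\le k-1$, all neighbors have the same fitness. The decision to accept is therefore independent of the flipped bit, and the drift of $V$ is a multiple of
$$\frac in\binom{n-1}{i-1}^{-1}-\frac{n-i}n\binom{n-1}i^{-1}=0.$$
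On the levels $i\ge k$, the drift is at most $\binom nk^{-1}$. With probability $1-o(1)$, the run starts with $V=0$. It has to visit level $1$, where $V\ge1/(n-1)$. Additive drift gives the bound $\Omega(n^{k-1})$. ∎

### 4.3 The Price of Beating the MA on Cliff

Theorem 4.4 leaves open whether a rule can be faster than the MA on Cliff while losing only polynomial factors elsewhere. Call $a$ *robust* if $W_k(a)=n^{O(1)}$ for every constant $k$, where the exponent may depend on $k$. By Theorem 4.1, the rule $\mathrm{MA}_n$ is robust.

**Theorem 4.5.** *Let $d\ge1$ be constant and let $a$ be an acceptance rule.*

1. *If $T(a,\mathrm{Cliff}_{d,m})=O(n^{d+2-\varepsilon})$ for constants $m$ and $\varepsilon>0$, then $T(a,\mathrm{Stair}_d)\ge2^{\Omega(n^{\varepsilon/d})}$.*
2. *If $a$ is robust and $\alpha=a(1)/a(-1)$, then for all $m$,*
$$T(a,\mathrm{Cliff}_{d,m})\ge\bigl(1-O(n^{-1/2})\bigr)\,T(\mathrm{MA}_\alpha,\mathrm{Cliff}_{d,m}).$$

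We start with the staircases. Let $a(-s)>0$ and $\beta_s=e^{\varphi(s)/s}\ge1$. On $\mathrm{Stair}_s$, we have $\varphi(\Delta_j)=\Delta_j\ln\beta_s$ and $\sum_{j=2}^k\Delta_j\le k$. Thus (1) gives
$$2\,T(a,\mathrm{Stair}_s)\ge E_1\ge(1+1/\beta_s)^n-1\ge2^{n/\beta_s}-1.\tag{7}$$
For example, the move acceptance hyper-heuristic with $p=\Theta(1/n)$ needs time $2^{\Omega(\sqrt n)}$ on $\mathrm{Stair}_2$.

A robust rule has the following two properties.

- **(R1)** For every constant $D>0$, we have $a(-D)\ge n^{-O(1)}$. Indeed, on $\mathrm{Cliff}_{D,\lfloor D\rfloor+2}$, almost all runs have to accept a loss of $D$.
- **(R2)** For every constant $s\ge1$, we have $\beta_s=\Omega(n/\log n)$, by (7). In particular, $a(-s)\le n^{-s/2}$ for large $n$.

The next lemma is the core of the second part. It turns a small non-linearity of $\varphi$ into a motor that carries the search away from the optimum.

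**Lemma 4.6.** *Let $a$ satisfy (R1) and (R2), and let $D\ge1$ be constant. There is a constant $k$ such that the following holds for large $n$. If $\delta_1,\delta_2,\delta_3\in[-D,D]$ satisfy*
$$\delta_1+\delta_2+\delta_3=0\qquad\text{and}\qquad\varphi(\delta_1)+\varphi(\delta_2)+\varphi(\delta_3)\ge n^{-1/2},$$
*then $W_k(a)\ge n^{\Omega(n)}$.*

*Proof.* *Step 1: The function.* Let $\ell=6\lfloor n/18\rfloor$ and $b=3\ell/2$. The first $b$ bits form the *wheel*. The number $y$ of zeros among the other $N=n-b\ge n/2$ bits is the *load*. Let $\gamma_0,\dots,\gamma_{3\ell-1}$, indexed modulo $3\ell$, be the wheel strings whose sets of zeros are
$$\{1\},\{1,2\},\{2\},\{2,3\},\dots,\{b\},\{b,1\}.$$
Two of these strings are neighbors exactly when their indices are consecutive.

For $0\le y\le N$ and $0\le j\le\ell$, the *node* $(y,j)$ consists of all points with load $y$ and wheel $\gamma_{y\ell+j}$. We order the nodes lexicographically and call their union the *track*. The nodes of loads $y$ and $y+1$ share only the wheel string $\gamma_{(y+1)\ell}$. Hence neighboring points of the track lie in consecutive nodes.

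Points off the track belong to the *floor* if their load is even, and to the *trench* otherwise. Let $\sigma_0=0$, $\sigma_1=\delta_1$, and $\sigma_2=-\delta_3$. For a constant $H\ge D+1$ to be chosen later, define
$$f(x)=\begin{cases}n-y+\sigma_{j\bmod3}&\text{in the node }(y,j),\\ \mathrm{OneMax}(x)-H&\text{on the floor},\\ \mathrm{OneMax}(x)-2H&\text{in the trench},\end{cases}$$
except that $f(1^n)=n+D+1$. On the track, $f-\mathrm{OneMax}\in[1-D,D+2]$. So $f\in\mathcal F_k$ for $k=2H+D+1$.

A *fall* is a move off the track, or from the floor into the trench. Disregarding $1^n$, every fall loses at least $H-D\ge1$. The *idealized process* rejects all falls and treats $1^n$ as an ordinary floor point. We analyze it first. Put $p=a(-D)/n$, which is at least $n^{-O(1)}$ by (R1). None of the bounds in Steps 2 and 3 depends on $H$.

*Step 2: The idealized process on the track.* Here the process is a birth-and-death chain on at most $n^2$ nodes. All transitions between consecutive nodes have probability at least $p$. Let $\mu$ be its reversible measure.

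Passing to the next node multiplies $\mu$ by at least $p$. Three consecutive steps with the same load multiply it by $\exp(\sum_i\varphi(\delta_i))\ge\exp(n^{-1/2})$. Hence
$$\mu(y+1,0)/\mu(y,0)\ge p\exp(\ell n^{-1/2}/3)=e^{\Omega(\sqrt n)},$$
and any sequence of forward steps within one load multiplies $\mu$ by at least $p^2$. It follows that $\mu(u)/\mu(v)\le p^{-5}$ whenever $u$ precedes $v$. If in addition their loads differ by at least two, then $\mu(u)/\mu(v)\le e^{-\Omega(\sqrt n)}$.

The expected time from $v$ to the next node is at most $\sum_{u\le v}\mu(u)/(p\mu(v))\le n^2p^{-6}$. So load $N$ is reached in expected time at most $n^4p^{-6}$. Moreover, by reversibility, a process started in $v$ is in $u$ at any given time with probability at most $\mu(u)/\mu(v)$. Within polynomially many iterations, the load therefore drops two below its initial value with probability at most $e^{-\Omega(\sqrt n)}$.

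*Step 3: Reaching the track.* In the trench, each flip outside the wheel is an improvement that leads to the floor or the track. So the trench is left in expected time at most $2/p$.

On the floor, the load $y$ is fixed until the track is entered. Until then, the wheel performs the walk of the rule $a$ on OneMax with $b$ bits, slowed down by a factor of $n/b$. Moves onto the track gain at least $1$, and $a$ is non-decreasing. Using the same random choices for both processes, the track is thus entered at the latest when this walk hits $\gamma_{y\ell}$.

By (1) and $\binom bk/\binom bi\le n^{k-i}/(k-i)!$, the walk reaches $1^b$ from any state in expected time at most $n^2e^{n/\beta_1}/a(1)$. This is polynomial by (R1) and (R2). From $1^b$, the walk hits $\gamma_{y\ell}$ within two iterations with probability at least $p^2$. Altogether, the track is entered in polynomial expected time, and up to that moment the load changes by at most two.

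*Step 4: The true process.* By Steps 2 and 3 and Markov's inequality, there is a constant $c$, independent of $H$, such that the idealized process reaches load $N$ within $n^c$ iterations with probability at least $1-1/n$. This holds for every initial point. We choose $H=D+2(c+1)$. By (R2), the true process accepts a fall during $n^c$ iterations with probability at most $1/n$.

Consider a start with load $8\le y\le N-4$. The idealized process enters the track with load at least $y-2$. By Step 2, it reaches load $y-4$ within $n^c$ iterations with probability at most $1/n$. While the load is at least four, the two processes agree until a fall is accepted. Hence the true process reaches load $y+4$ before load $y-4$ with probability at least $1-3/n$.

Observe the load whenever it reaches a multiple of four different from the last one observed. With $\rho=3/(n-3)$, the quantity $\rho^{y/4}$ is a supermartingale as long as $8\le y\le N-4$. Let $Y=4\lfloor n/24\rfloor$. From any point of load $Y$, the probability to reach load $4$ before load $Y+4$ is at most $\rho^{Y/4-1}=n^{-\Omega(n)}$. With probability $1-o(1)$, the initial load exceeds $Y$. Then one such attempt has to succeed before the optimum can be sampled, which takes $n^{\Omega(n)}$ attempts in expectation. ∎

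*Proof of Theorem 4.5.* Part 1. The assumption implies $a(-d)>0$. On Cliff, the term $k=m$ of (1) gives $E_{m-1}=\Omega(n^2\beta_d^{\,d})$. Hence $\beta_d=O(n^{1-\varepsilon/d})$, and (7) proves the claim.

Part 2. Let $\eta=n^{-1/2}$. Since $a$ is robust, the triple of Lemma 4.6 with $D=d$ does not exist for large $n$. As $\varphi$ is odd, this means that
$$|\varphi(s)+\varphi(t)-\varphi(s+t)|\le\eta\quad\text{whenever }s,t,s+t\in[-d,d].$$

We conclude with a doubling argument in the spirit of Hyers [13]. Let $\xi(t)=\varphi(t)-t\ln\alpha$, so that $\xi(1)=0$. Let $S=\sup_{0\le t\le1}|\xi(t)|$, which is finite because $\varphi$ is monotone. For $t\le1/2$, we have $|\xi(t)|\le(S+\eta)/2$. For $1/2\le t\le1$, we have $|\xi(t)|\le|\xi(1-t)|+\eta$. Thus $S\le3\eta$. Since $|\xi(t+1)-\xi(t)|\le\eta$ for $0\le t\le d-1$, we obtain $|\xi(d)|\le(d+3)\eta$, that is,
$$e^{\varphi(d)}=(1\pm O(\eta))\,\alpha^d.$$

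On Cliff, all $\Delta_j$ equal $1$ except for $\Delta_m=-d$. So each summand in (1) agrees with that of $\mathrm{MA}_\alpha$ up to a factor of $1\pm O(\eta)$. The MA has $a_m=\alpha^{-d}$ and $a_i=1$ for $i\ne m$. The rule $a$ has $a_m\le e^{-\varphi(d)}\le(1+O(\eta))\alpha^{-d}$ and $a_i\le1$. Hence each $E_i$ is at least $1-O(\eta)$ times its value for the MA. ∎

### 4.4 Global Mutation

We now replace the one-bit flips by a *global operator*. It draws a rate in $[0,\frac12]$ from a fixed distribution, which may depend on $n$, and flips each bit independently at this rate. We assume that it flips exactly one bit with probability $\Omega(1)$. This covers standard bit mutation with rate $\Theta(1/n)$ and the heavy-tailed operator used in the experiments of [6].

Recall that the (1+1) EA optimizes $\mathrm{Cliff}_{d,m}$ in time $O(n^{\lfloor d\rfloor+2})$ for constant $d$ and $m$.

**Theorem 4.7.** *Let $d\ge1$, $m$, and $0<\varepsilon\le1$ be constants. Combine a global operator as above with an acceptance rule satisfying $a(0)=\Omega(1)$. If the expected runtime on $\mathrm{Cliff}_{d,m}$ is $O(n^{\lfloor d\rfloor+2-\varepsilon})$, then for each large $n$ there is an integer $1\le s\le d$ such that the expected runtime on $\mathrm{Stair}_s$ is at least $2^{\Omega(n^{\varepsilon/(3d)})}$.*

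*Proof.* Let $Q(i,j)$ be the probability that a parent of level $i$ has an offspring of level $j$. The operator is symmetric, so $\binom niQ(i,j)=\binom njQ(j,i)$. As the rate is at most $\frac12$, the level of the offspring is stochastically increasing in the level of the parent. For $j<i\le n/4$ and any parent of level at least $i$, these two facts give
$$\Pr[\text{the offspring has level at most }j]\le\sum_{j'\le j}\binom n{j'}\Big/\binom ni\le2(2i/n)^{i-j}.\tag{8}$$
Let $D=\lfloor d\rfloor+2$ and $\delta=\varepsilon/3$.

**Case 1:** $a(-s)\le n^{\delta-s}$ for all integers $0\le s\le d$. We show that the runtime on Cliff is $\Omega(n^{D-2\delta})$, which contradicts the assumption for large $n$.

Call an iteration starting on level $i$ *critical* if

- $i\ge m$ and the offspring has level at most $\min\{m-1,i-D\}$; or
- $i<m$ and either the offspring has level less than $i$, or an offspring of level strictly between $i$ and $m$ is accepted.

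An iteration that samples the optimum is critical. By (8), the first event has probability $O(n^{-D})$. The second has probability at most $q=O(1/n)+a(-1)=O(n^{\delta-1})$.

A non-critical iteration can cross the cliff only by a move from a level $i\ge m$ to a level $j<m$ with $J=i-j\le D-1$. There are $O(1)$ such pairs $(i,j)$. The move changes the fitness by $J-d-1\le-(D-1-J)$. So its probability is at most
$$Q(i,j)\,n^{\delta-(D-1-J)}=O(n^{\delta-D+1})\,Q(j,i).$$

After this move, the level stays $j$ until a critical iteration occurs or the process returns to a level at least $m$. Each iteration leads back to level $i$ with probability at least $Q(j,i)a(0)$. Hence the stay contains a critical iteration with probability at most $q/(Q(j,i)a(0))$.

The initial level is at least $m$ with probability $1-o(1)$. By a union bound, the first $t$ iterations contain a critical one with probability at most $o(1)+O(t\,n^{2\delta-D})$. This gives the claimed lower bound.

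**Case 2:** There is an integer $1\le s\le d$ with $a(-s)>\theta^{-s}$, where $\theta=n^{1-\delta/s}$. We consider $\mathrm{Stair}_s$, whose value on level $i$ is $n-F_i$ with $F_i=s\lceil i/s\rceil$. We may assume that the optimum is accepted when sampled.

There is a constant $0<c\le1$ such that, for $1\le i\le n/2$, the process moves from level $i$ to level $i+1$ with probability at least $c\,\theta^{F_i-F_{i+1}}$. Define
$$N=\Bigl\lfloor\frac{cn}{16\theta}\Bigr\rfloor,\qquad b_i=\theta^{F_i}(2\theta)^{-i},\qquad V(i)=\sum_{j=i+1}^Nb_j .$$
Then $2^{-i}\le b_i\le\theta^s2^{-i}$ and $b_{i-k+1}\le(2\theta)^{k-1}b_i$. By (8), on a level $1\le i\le N$, the moves towards the optimum increase $V$ in expectation by at most
$$\sum_{k=1}^i2(2i/n)^k\,b_{i-k+1}\le\frac{8i}n\,b_i\le\frac{c\,b_i}{2\theta}.$$

For $i<N$, the move to level $i+1$ decreases $V$ in expectation by at least $c\,\theta^{F_i-F_{i+1}}b_{i+1}=c\,b_i/(2\theta)$. So the drift is not positive on these levels. On the levels $i\ge N$, inequality (8) gives the same bound as on level $N$, and the drift is at most $\theta^s2^{-N}$.

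With probability $1-o(1)$, the run starts with $V=0$, whereas $V(0)\ge1/2$. By additive drift, the expected runtime is $\Omega(2^N\theta^{-s})\ge2^{\Omega(n^{\delta/d})}$. ∎

For the Metropolis rule, Case 2 implies $\alpha<n^{1-\delta/d}$. Then the argument of Case 2 applies to Cliff itself, with $\theta=n^{1-\delta/d}$ and $F_i=i$, because every move from level $i$ to level $i+1$ is accepted with probability at least $1/\theta$. Hence, for constant $d\ge1$ and $m$, the MA with any of these global operators needs time at least $n^{\lfloor d\rfloor+2-o(1)}$ on $\mathrm{Cliff}_{d,m}$ at every temperature.

## 5 Conclusions

Cliff looks tailored to the MA, but for $\alpha\le n$ and constant $m$, it is as hard for the MA as any perturbation of OneMax of the same size. For constant $d\ge1$, the runtime $n^{d+2}$ found in [6] is the best worst-case guarantee of any non-decreasing acceptance rule with one-bit flips. Rules that beat the MA on Cliff by a constant factor lose polynomial runtime on other bounded perturbations. Tolerance to such perturbations is thus a provable strength of the Metropolis rule. Whether it contributes to the practical success of the MA remains open, since the function in Lemma 4.6 is artificial.

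Theorems 4.5 and 4.7 do not cover rules with memory. For these, it would be interesting to close the gap between the lower bound $\Omega(n^{\lfloor d\rfloor+1})$ of Theorem 4.4 and the guarantee $O(n^{d+2})$ of the MA. We also do not know whether Cliff remains a worst case for $\alpha\gg n$.
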